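\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{rem}[dfn]{Remark}

\newcommand{\Prop}{\mathbf{Prop}}
\newcommand{\Nom}{\mathbf{Nom}}
\newcommand{\dia}{\diamondsuit}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Red}{\mathit{Red}}
\newcommand{\Dec}{\mathit{Dec}}
\newcommand{\Bridge}{\mathit{Bridge}}

\title{A Short Completeness Proof for Tableau Calculi\\ of Two-Dimensional Hybrid Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid product logic (HPL) and hybrid dependent product logic (HdPL) are modal logics that can name the coordinates of a world. Nishimura introduced tableau calculi for both in two dimensions. We give a short proof that these two calculi, with their rules unchanged, are sound and complete. The proof interprets nominals by following directed paths of equalities on a branch, and it needs neither equivalence classes of nominals nor a subformula property. We also show that Nishimura's extension for decreasing frames is incomplete as formulated, and that one further rule makes it complete.
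\end{abstract}

\section{Introduction}
\label{secintro}

Hybrid logic adds names for worlds to modal logic. Such a name is called a nominal, and the formula $@_i \varphi$ says that $\varphi$ is true at the world named $i$. In two-dimensional hybrid logic a world is a pair, and a nominal names one coordinate. For example, let $i =$ ``It is Monday,'' $a =$ ``This is the harbor,'' and $p =$ ``It is foggy.'' Then $@_i @_a p$ reports fog at the harbor on Monday. If each dimension has a fixed accessibility relation, we obtain hybrid product logic (HPL). If the second relation may vary with the first coordinate, as when the open roads change from day to day, we obtain hybrid dependent product logic (HdPL).

Hybrid products were axiomatized by Sano \cite{sano2010}. Nishimura \cite{nishimura} gave cut-free tableau calculi for two-dimensional HPL and HdPL, adapting the one-dimensional calculus of Bolander and Blackburn \cite{bolander2007}. The main results of \cite{nishimura} are the soundness and completeness of these calculi (Theorems 4.5, 5.14, 6.5, and 6.10 there). The purpose of this paper is to prove the same results more simply.

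The difficulty lies in equality. A formula $@_s t$ on a branch demands that the nominals $s$ and $t$ have the same value. However, the rules copy information only from $s$ to $t$, and the relation ``$@_s t$ is on the branch'' need not be reflexive, symmetric, or transitive. The proof in \cite{nishimura} therefore isolates a class of \emph{right nominals} and shows that the relation is an equivalence on this class. It then assigns representatives, called \emph{urfathers}, shows that they are well defined, and derives their properties by cases. This occupies items 5.5--5.11 of that paper.

We leave the relation directed and treat it as a graph. The rule $[\Id'_n]$ implies at once that \emph{the two ends of an edge reach the same vertices by non-empty paths}. Hence the least vertex so reached does not change along an edge, and we take it as the value of the nominal. This observation (Lemma \ref{lempath}) replaces the whole development just described. We also state the model existence lemma only for prefixes that are themselves worlds, so that the valuation and the relations can be read off the branch. No quasi-subformula lemma is needed, even for HdPL, and the same induction serves both calculi.

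The outline of the argument, from a saturated branch to a model, is the classical one \cite{smullyan1968}. The use of least representatives, and the device of redirecting only the target of an accessibility formula to its representative, come from \cite{bolander2007}. What we contribute is the choice of representatives by reachability and the shortening that results. We know of no proof for these two calculi other than Nishimura's. Related proofs for other hybrid calculi use explicit reflexivity, symmetry, and transitivity rules \cite{areces2024}, representatives of nominals that carry the same formulae \cite{nishimura2025}, or maximal consistent sets \cite{jorgensen2016, from2021}.

Along the way we correct two points in \cite{nishimura}. The model defined there can have too many edges, so that its model existence lemma fails as stated (Remark \ref{remedges}). Moreover, the calculus proposed there for decreasing frames misses a valid formula (Proposition \ref{propincomplete}). Adding the Bridge rule of \cite{blackburn2000} repairs it (Theorem \ref{thmdec}).

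Sections \ref{secsemantics} and \ref{sectableau} recall the semantics and the calculus of HPL. Section \ref{secsound} proves soundness, and Section \ref{seccomplete} contains the completeness proof. Section \ref{secHdPL} deals with HdPL and with decreasing frames. None of our proofs relies on a cited result.

\section{Kripke Semantics of Hybrid Product Logic}
\label{secsemantics}

\begin{dfn}
Let $\Prop$, $\Nom_1$, and $\Nom_2$ be pairwise disjoint countably infinite sets. The \emph{formulae} are given by
\[
  \varphi ::= p \mid s \mid \neg \varphi \mid \varphi \land \varphi \mid \dia_1 \varphi \mid \dia_2 \varphi \mid @_s \varphi ,
\]
where $p \in \Prop$ and $s \in \Nom_1 \cup \Nom_2$. As usual, $\varphi \lor \psi$, $\varphi \rightarrow \psi$, and $\square_n \varphi$ stand for $\neg(\neg\varphi \land \neg\psi)$, $\neg(\varphi \land \neg\psi)$, and $\neg\dia_n\neg\varphi$.
\end{dfn}

The letters $i, j, k$ range over $\Nom_1$, the letters $a, b, c$ over $\Nom_2$, and $r, s, t$ over nominals of either sort. The index $n$ is always $1$ or $2$.

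\begin{dfn}
A \emph{product frame} consists of non-empty countable sets $W_1, W_2$ and a binary relation $R_n$ on each $W_n$. Its \emph{worlds} are the elements of $W = W_1 \times W_2$. The \emph{$1$-successors} of $(x, y)$ are the worlds $(x', y)$ with $x R_1 x'$, and its \emph{$2$-successors} are the worlds $(x, y')$ with $y R_2 y'$.

A \emph{product model} $\M$ is a product frame with a \emph{valuation} $V$, which assigns a set $V(p) \subseteq W$ to each $p \in \Prop$ and an element $s^V \in W_n$ to each $s \in \Nom_n$.
\end{dfn}

\begin{dfn}
\label{defsatis}
Truth at a world $w = (w_1, w_2)$ is defined by the classical clauses for $\neg$ and $\land$ and by the following ones:
\begin{align*}
  \M, w \models p \quad &\text{iff} \quad w \in V(p), \\
  \M, w \models s \quad &\text{iff} \quad w_n = s^V \qquad (s \in \Nom_n), \\
  \M, w \models \dia_n \varphi \quad &\text{iff} \quad \M, v \models \varphi \text{ for some $n$-successor $v$ of $w$}, \\
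  \M, w \models @_i \varphi \quad &\text{iff} \quad \M, (i^V, w_2) \models \varphi, \\
  \M, w \models @_a \varphi \quad &\text{iff} \quad \M, (w_1, a^V) \models \varphi.
\end{align*}
We write $\M \models \varphi$ if $\varphi$ is true at every world of $\M$, and $\models \varphi$ if this is so for every product model $\M$.
\end{dfn}

\section{Internalized Tableau}
\label{sectableau}

We recall the calculus of \cite{nishimura} in a notation that covers both dimensions at once. A \emph{label} is a pair $w = (w_1, w_2) \in \Nom_1 \times \Nom_2$, and $@_w \varphi$ abbreviates $@_{w_1} @_{w_2} \varphi$. For $s \in \Nom_n$, let $w[s]$ be the label obtained from $w$ by replacing $w_n$ with $s$, and put
\[
  A_n(w, s) = @_{w_n} \dia_n s .
\]

\begin{figure}[t]
\begin{gather*}
  \frac{@_w \neg\neg\varphi}{@_w \varphi}\ [\neg\neg]
  \qquad
  \frac{@_w (\varphi \land \psi)}{@_w \varphi, \ \ @_w \psi}\ [\land]
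  \qquad
  \frac{@_w \neg(\varphi \land \psi)}{@_w \neg\varphi \ \mid \ @_w \neg\psi}\ [\neg\land]
  \\[2ex]
  \frac{@_w \dia_n \varphi}{A_n(w, s), \ \ @_{w[s]} \varphi}\ [\dia_n]
  \qquad
  \frac{@_w \neg\dia_n \varphi \qquad A_n(w, s)}{@_{w[s]} \neg\varphi}\ [\neg\dia_n]
  \\[2ex]
  \frac{@_w @_s \varphi}{@_{w[s]} \varphi}\ [@_n]
  \qquad
  \frac{@_w \neg @_s \varphi}{@_{w[s]} \neg\varphi}\ [\neg @_n]
  \qquad
  \frac{@_w \ell}{@_{w_n} \ell}\ [\Red_n]
  \\[2ex]
  \frac{@_s \neg t}{@_t t}\ [\neg_n]
  \qquad
  \frac{@_w \varphi \qquad @_{w_n} s}{@_{w[s]} \varphi}\ [\Id_n]
  \qquad
  \frac{@_s \ell \qquad @_s t}{@_t \ell}\ [\Id'_n]
\end{gather*}
Here $s, t \in \Nom_n$, and $\ell$ is a nominal in $\Nom_n$ or the negation of one. The rule $[\neg\land]$ splits the branch. In $[\dia_n]$ the nominal $s$ must be new to the branch, and this rule is used at most once for each formula on a branch.
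\caption{The calculus for HPL.}
\label{figrules}
\end{figure}

\begin{dfn}
A \emph{tableau for $\varphi$} is a possibly infinite tree grown by the rules of Figure \ref{figrules} from a \emph{root formula} $@_w \neg\varphi$, where neither $w_1$ nor $w_2$ occurs in $\varphi$. A \emph{branch} is a maximal path, and we identify it with the set of its formulae. It is \emph{closed} if it contains a pair $@_v \psi, @_v \neg\psi$ for a label $v$, or a pair $@_s \psi, @_s \neg\psi$ for a nominal $s$. Otherwise it is \emph{open}. Closed branches are not extended.
\end{dfn}

\begin{dfn}[provability]
We write $\vdash \varphi$ if some tableau for $\varphi$ has only closed branches. For finite sets of formulae $\Gamma$ and $\Delta$, the expressions $\Gamma \vdash \Delta$ and $\Gamma \models \Delta$ mean $\vdash \bigwedge\Gamma \rightarrow \bigvee\Delta$ and $\models \bigwedge\Gamma \rightarrow \bigvee\Delta$, respectively.
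\end{dfn}

\section{Soundness}
\label{secsound}

The argument for soundness is the standard one (cf.\ \cite{priest2008, nishimura}). Call a model $\M$ \emph{faithful} to a set of formulae if $\M \models \psi$ for every $\psi$ in the set.

\begin{thm}[soundness]
\label{thmsound}
If $\vdash \varphi$, then $\models \varphi$.
\end{thm}
\begin{proof}
For a label $w$, put $w^V = (w_1^V, w_2^V)$. For $s, t \in \Nom_n$, Definition \ref{defsatis} gives
\begin{equation}
\label{eqmeaning}
\begin{aligned}
  \M \models @_w \psi \quad &\text{iff} \quad \M, w^V \models \psi, \\
  \M \models @_s t \quad &\text{iff} \quad s^V = t^V, \\
  \M \models @_s \neg t \quad &\text{iff} \quad s^V \neq t^V, \\
  \M \models A_n(w, s) \quad &\text{iff} \quad w[s]^V \text{ is an $n$-successor of } w^V.
\end{aligned}
\end{equation}
Let $\M$ be faithful to a finite branch, and apply a rule. We claim that one of the resulting branches has a faithful model on the same frame. By (\ref{eqmeaning}), the rules $[\neg\neg]$, $[\land]$, $[\neg\land]$, $[\neg\dia_n]$, $[@_n]$, $[\neg @_n]$, and $[\Red_n]$ restate truth clauses. The conclusion of $[\neg_n]$ always holds, and $[\Id_n]$ and $[\Id'_n]$ replace a nominal with one of the same value. In these cases $\M$ itself will do. For $[\dia_n]$ with premise $@_w \dia_n \psi$, choose an $n$-successor $v$ of $w^V$ that satisfies $\psi$, and reset $s^V$ to $v_n$. Both conclusions now hold, and the earlier formulae are unaffected because $s$ is new.

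Now suppose that $\varphi$ is false at a world of some model, and take any tableau with root formula $@_w \neg\varphi$. Since $w_1$ and $w_2$ do not occur in $\varphi$, we may let $w^V$ be that world. The model is then faithful to the root. By the claim, there is a branch each of whose finite initial segments has a faithful model. No model is faithful to a closing pair, so this branch is open.
\end{proof}

\section{Completeness}
\label{seccomplete}

We begin with the usual systematic construction of a tableau.

\begin{dfn}
A branch is \emph{saturated} if, whenever it contains premises for a rule, it also contains the conclusions. For $[\neg\land]$ we require one of the two conclusions, and for $[\dia_n]$ we require that the rule has been applied to the premise on this branch.
\end{dfn}

\begin{lem}
\label{lemconst}
Every formula has a tableau whose open branches are saturated.
\end{lem}
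\begin{proof}
Start from the root and work in rounds. At the beginning of a round the tree is finite, so each open branch has finitely many unmet requirements. Go through them in turn, and apply the corresponding rule on every open extension of that branch where the requirement is still unmet. Take the union over all rounds. Any premises on an open branch of the union are present at the beginning of some round, and their requirement is met by the end of it.
\end{proof}

Fix an open saturated branch $\Theta$ and a well-order of each $\Nom_n$.

\begin{dfn}
\label{defu}
For nominals $s, t$ of the same sort, draw an edge $s \leadsto t$ if $@_s t \in \Theta$. Let $D(s)$ be the set of nominals reachable from $s$ by a path with \emph{at least one} edge, and put
\[
  u(s) =
  \begin{cases}
    \min D(s) & \text{if } D(s) \neq \emptyset, \\
    s & \text{otherwise.}
  \end{cases}
\]
For a label $w$, put $u(w) = (u(w_1), u(w_2))$.
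\end{dfn}

The following lemma is all that we need to know about $u$.

\begin{lem}
\label{lempath}
Let $s, t \in \Nom_n$, and let $w$ be a label.
\begin{enumerate}[i)]
  \item If $@_s t \in \Theta$, then $u(s) = u(t)$.
  \item $u(u(s)) = u(s)$.
  \item If $@_s t \in \Theta$, then $@_{u(s)} t \in \Theta$. If $@_w \varphi \in \Theta$, then $@_{u(w)} \varphi \in \Theta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $s \leadsto t$. Clearly $D(t) \subseteq D(s)$. Conversely, by $[\Id'_n]$, the first edge $s \leadsto r$ of any path from $s$ can be replaced with $t \leadsto r$. Thus $D(s) = D(t)$. This set contains $t$, so (i) follows.

There is a path, possibly empty, from each nominal to its image under $u$. Applying (i) along this path gives (ii). Applying $[\Id'_n]$ along it gives the first half of (iii), and applying $[\Id_1]$ and $[\Id_2]$ along the paths for $w_1$ and $w_2$ gives the second half.
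\end{proof}

\begin{dfn}
\label{defmodel}
The product model $\M^\Theta$ is given by
\begin{align*}
  W_n &= \{ u(s) \mid s \in \Nom_n \}, \\
  R_n &= \{ (x, u(s)) \mid x \in W_n, \ s \in \Nom_n, \ @_x \dia_n s \in \Theta \}, \\
  V(p) &= \{ w \in W_1 \times W_2 \mid @_w p \in \Theta \}, \\
  s^V &= u(s).
\end{align*}
\end{dfn}

Every world $w$ of this model is a label, and $u(w) = w$ by Lemma \ref{lempath}(ii). By construction,
\begin{equation}
\label{eqsucc}
  \text{the $n$-successors of $w$ are the worlds $w[u(s)]$ with $A_n(w, s) \in \Theta$.}
\end{equation}
Below we write $w \models \varphi$ for $\M^\Theta, w \models \varphi$.

\begin{lem}[model existence]
\label{lemtruth}
For every formula $\varphi$ and every world $w$ of $\M^\Theta$,
\[
  @_w \varphi \in \Theta \ \Longrightarrow \ w \models \varphi,
  \qquad\qquad
  @_w \neg\varphi \in \Theta \ \Longrightarrow \ w \not\models \varphi.
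\]
\end{lem}
\begin{proof}
We prove the two implications together by induction on $\varphi$. For any nominal $s$ we have $u(w[s]) = w[u(s)]$. Hence, for each proper subformula $\psi$ of $\varphi$, Lemma \ref{lempath}(iii) and the induction hypothesis give
\begin{equation}
\label{eqstep}
\begin{aligned}
  @_{w[s]} \psi \in \Theta \ &\Longrightarrow \ w[u(s)] \models \psi, \\
  @_{w[s]} \neg\psi \in \Theta \ &\Longrightarrow \ w[u(s)] \not\models \psi.
\end{aligned}
\end{equation}

\begin{description}
  \item[{$[\varphi = p]$}] The first implication is the definition of $V$. The second holds because $\Theta$ is open.

  \item[{$[\varphi = s \in \Nom_n]$}] If $@_w s \in \Theta$, then $@_{w_n} s \in \Theta$ by $[\Red_n]$, so $w_n = u(w_n) = u(s)$ by Lemma \ref{lempath}(i). If $@_w \neg s \in \Theta$, then $\Theta$ contains $@_{w_n} \neg s$ by $[\Red_n]$, hence $@_s s$ by $[\neg_n]$, and hence $@_{u(s)} s$ by Lemma \ref{lempath}(iii). As $\Theta$ is open, $w_n \neq u(s)$.

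  \item[{$[\varphi = \neg\psi]$}] The first implication is the second one for $\psi$. The second follows from $[\neg\neg]$ and the first one for $\psi$.

  \item[{$[\varphi = \psi \land \chi]$}] If $@_w \varphi \in \Theta$, then $[\land]$ and the induction hypothesis make both conjuncts true at $w$. If $@_w \neg\varphi \in \Theta$, then $[\neg\land]$ and the induction hypothesis make one of them false.

  \item[{$[\varphi = @_s \psi]$}] Here $w \models \varphi$ iff $w[u(s)] \models \psi$. The two implications therefore follow from (\ref{eqstep}) by $[@_n]$ and $[\neg @_n]$, where $s \in \Nom_n$.

  \item[{$[\varphi = \dia_n \psi]$}] If $@_w \varphi \in \Theta$, then $[\dia_n]$ provides an $s$ with $A_n(w, s), @_{w[s]} \psi \in \Theta$. By (\ref{eqsucc}) and (\ref{eqstep}), $w[u(s)]$ is an $n$-successor of $w$ that satisfies $\psi$. If $@_w \neg\varphi \in \Theta$, then $[\neg\dia_n]$ gives $@_{w[s]} \neg\psi \in \Theta$ whenever $A_n(w, s) \in \Theta$. By (\ref{eqsucc}) and (\ref{eqstep}), no $n$-successor of $w$ satisfies $\psi$. \qedhere
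\end{description}
\end{proof}

\begin{thm}[completeness]
\label{thmcomplete}
If $\models \varphi$, then $\vdash \varphi$.
\end{thm}
\begin{proof}
If $\varphi$ is not provable, the tableau of Lemma \ref{lemconst} has an open saturated branch $\Theta$. It contains the root formula $@_w \neg\varphi$, and so it contains $@_{u(w)} \neg\varphi$ by Lemma \ref{lempath}(iii). By Lemma \ref{lemtruth}, $\varphi$ is false at the world $u(w)$ of $\M^\Theta$.
\end{proof}

\begin{cor}
For finite $\Gamma$ and $\Delta$, we have $\Gamma \vdash \Delta$ iff $\Gamma \models \Delta$.
\end{cor}
\begin{proof}
Apply Theorems \ref{thmsound} and \ref{thmcomplete} to $\bigwedge\Gamma \rightarrow \bigvee\Delta$.
\end{proof}

\begin{rem}
\label{remedges}
Definition \ref{defmodel} ignores a formula $@_j \dia_1 j'$ unless $j \in W_1$. In \cite[Definition 5.12]{nishimura}, every such formula relates the urfather of $j$ to that of $j'$, and this can falsify the root. Consider the saturated tableau for the negation of
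\[
  \dia_1 (k \land \dia_1 p) \land @_k \square_1 q ,
\]
with root label $(i, a)$. Its single branch is open. It contains $@_k @_a \square_1 q$, $@_j k$, $@_j \dia_1 j'$, and $@_{j'} @_a p$, where $j$ and $j'$ are new. The only equalities are $@_j k$ and $@_k k$, so $\square_1 q$ is never copied to $j$, and $@_{j'} @_a q$ does not appear. The urfathers of $j$ and $j'$ are $k$ and $j'$, and relating them makes $\square_1 q$ false at $(k, a)$. Thus \cite[Lemma 5.13]{nishimura} fails for the model defined there.
\end{rem}

\section{Hybrid Dependent Product Logic (HdPL)}
\label{secHdPL}

\subsection{Frames and Models}

\begin{dfn}
A \emph{d-product frame} is defined like a product frame, except that it has a relation $R_2(x)$ on $W_2$ for each $x \in W_1$. The $2$-successors of $(x, y)$ are the worlds $(x, y')$ with $y R_2(x) y'$. Valuations and truth are as in Section \ref{secsemantics}. A formula is \emph{valid} on a frame if it is true at all worlds under all valuations.
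\end{dfn}

\subsection{Tableau Calculus for HdPL}

The calculus for HdPL in \cite{nishimura} is that of Figure \ref{figrules} with two changes.
\begin{enumerate}[i)]
  \item $A_2(w, s)$ now stands for $@_w \dia_2 s$.
  \item A formula that enters a branch as the conclusion $A_n(w, s)$ of $[\dia_n]$ is called an \emph{accessibility formula}. It may not serve as a premise of $[\dia_2]$, $[\Id_1]$, or $[\Id_2]$.
\end{enumerate}
Saturation now refers only to the premises permitted by (ii).

\subsection{Soundness and Completeness}

\begin{thm}
\label{thmd}
A formula is provable in the calculus for HdPL iff it is valid on all d-product frames.
\end{thm}
\begin{proof}
With the new $A_2$, the equivalences (\ref{eqmeaning}) hold in d-product models. Hence the proof of Theorem \ref{thmsound} gives soundness.

For completeness, the proof of Lemma \ref{lemconst} is unchanged. Given an open saturated branch $\Theta$, define $u$ and $\M^\Theta$ as before, but with
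\[
  R_2(x) = \{ (y, u(b)) \mid y \in W_2, \ b \in \Nom_2, \ @_x @_y \dia_2 b \in \Theta \}.
\]
Then (\ref{eqsucc}) holds again. It remains to see that restriction (ii) does no harm. Call a formula \emph{old} if all its nominals occur in the root formula. If $\psi$ is old, then no $@_v \psi$ is an accessibility formula, since the last nominal of an accessibility formula does not occur in the root. Subformulae and negations of old formulae are old. So, for old $\varphi$, the proofs of Lemmas \ref{lempath} and \ref{lemtruth} apply $[\Id_n]$ and $[\dia_n]$ only to permitted premises, and both lemmas hold for such $\varphi$. The proof of Theorem \ref{thmcomplete} uses them only for old formulae.
\end{proof}

\subsection{Restrictions on Frames}

Following \cite{sano2010, nishimura}, call a d-product frame \emph{decreasing} if $x R_1 x'$ implies $R_2(x') \subseteq R_2(x)$. For these frames, \cite{nishimura} adds the left-hand rule below to the calculus for HdPL. The right-hand rule is the Bridge rule of \cite{blackburn2000}, for the first dimension.
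\[
  \frac{@_i \dia_1 j \qquad @_j @_a \dia_2 b}{@_i @_a \dia_2 b}\ [\Dec]
  \qquad\qquad
  \frac{@_i \dia_1 j \qquad @_j k}{@_i \dia_1 k}\ [\Bridge]
\]
The premises of $[\Dec]$ must be accessibility formulae. A formula that enters a branch by either rule counts as an accessibility formula.

According to \cite[Theorem 6.18]{nishimura}, $[\Dec]$ alone gives completeness. However, the two premises of $[\Dec]$ must share the nominal $j$, whereas a branch may use two names for the same point.

\begin{prop}
\label{propincomplete}
Let $\chi = \dia_1 k \land @_k \dia_2 b$. The formula $\chi \rightarrow \dia_2 b$ is valid on all decreasing frames, but it is not provable in the calculus for HdPL extended with $[\Dec]$ alone.
\end{prop}
\begin{proof}
If $\chi$ is true at $(x, y)$, then $x R_1 k^V$ and $y R_2(k^V) b^V$. On a decreasing frame this gives $y R_2(x) b^V$, so $\dia_2 b$ is true at $(x, y)$.

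Figure \ref{figopen} shows a tableau for the formula with a single open branch. No rule adds anything to it. The diamonds in lines 5 and 12 have been expanded, and line 13 may not be. The equalities in lines 11 and 17 are trivial, while those in lines 9 and 15 yield only lines 10, 11, 16, and 17. Each possible use of $[\Red_n]$ is listed. The rule $[\Dec]$ does not apply, because line 7 ends with $j$ and line 13 begins with $k$. Finally, there is no second premise with which to apply $[\neg\dia_2]$ to line 4. Hence, up to the choice of the nominals $i, a, j, c$, every tableau for the formula contains only formulae from this list, and it cannot close.
\end{proof}

\begin{figure}[tb]
\[
\begin{array}{rll}
 1. & @_i @_a \neg\neg(\chi \land \neg\dia_2 b) \qquad & \\
 2. & @_i @_a (\chi \land \neg\dia_2 b) & (1, [\neg\neg]) \\
 3. & @_i @_a \chi & (2, [\land]) \\
 4. & @_i @_a \neg\dia_2 b & (2, [\land]) \\
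 5. & @_i @_a \dia_1 k & (3, [\land]) \\
 6. & @_i @_a @_k \dia_2 b & (3, [\land]) \\
 7. & @_i \dia_1 j & (5, [\dia_1]) \\
 8. & @_j @_a k & (5, [\dia_1]) \\
 9. & @_j k & (8, [\Red_1]) \\
10. & @_k @_a k & (8, 9, [\Id_1]) \\
11. & @_k k & (10, [\Red_1]) \\
12. & @_k @_a \dia_2 b & (6, [@_1]) \\
13. & @_k @_a \dia_2 c & (12, [\dia_2]) \\
14. & @_k @_c b & (12, [\dia_2]) \\
15. & @_c b & (14, [\Red_2]) \\
16. & @_k @_b b & (14, 15, [\Id_2]) \\
17. & @_b b & (16, [\Red_2])
\end{array}
\]
\caption{An open branch that $[\Dec]$ cannot extend. The accessibility formulae are lines 7 and 13.}
\label{figopen}
\end{figure}

\begin{thm}
\label{thmdec}
A formula is provable in the calculus for HdPL extended with both $[\Dec]$ and $[\Bridge]$ iff it is valid on all decreasing frames.
\end{thm}
\begin{proof}
By (\ref{eqmeaning}), both rules preserve the faithfulness of a model on a decreasing frame. The proof of Theorem \ref{thmsound} never changes the frame, so soundness follows.

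For completeness, include the two rules in the notion of saturation. An accessibility formula of the form $@_v \psi$ still ends with a nominal that is not in the root: $[\Dec]$ keeps the last nominal of its second premise, and the conclusion of $[\Bridge]$ is not of this form. Thus the proof of Theorem \ref{thmd} gives a countermodel $\M^\Theta$ for any unprovable formula. We check that its frame is decreasing.

Let $x R_1 x'$ and $y R_2(x') y'$. Then $\Theta$ contains formulae $@_x \dia_1 j$ and $@_{x'} @_y \dia_2 b$ with $u(j) = x'$ and $u(b) = y'$. Applying $[\Bridge]$ along a path from $j$ to $u(j)$ gives $@_x \dia_1 x' \in \Theta$. This is an accessibility formula, since only $[\dia_1]$ and $[\Bridge]$ produce formulae of this shape. As in \cite{nishimura}, we may assume that $@_{x'} @_y \dia_2 b$ is one too. Otherwise, $[\dia_2]$ and $[\Red_2]$ give an accessibility formula $@_{x'} @_y \dia_2 c$ with $@_c b \in \Theta$. Then $u(c) = u(b)$ by Lemma \ref{lempath}(i), and we use $c$ in place of $b$. Now $[\Dec]$ gives $@_x @_y \dia_2 b \in \Theta$, and hence $y R_2(x) y'$.
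\end{proof}

\section{Conclusions and Future Work}

We have proved the soundness and completeness of Nishimura's calculi for two-dimensional HPL and HdPL. Apart from the standard saturation procedure, completeness takes one observation about paths and one induction on formulae. The same model also serves for decreasing frames, once $[\Bridge]$ is added to $[\Dec]$.

Our argument allows infinite branches, and it says nothing about termination or decidability. A natural next question is whether Definition \ref{defu} can be combined with the loop-checking suggested in \cite{nishimura}. In that setting the case of $\dia_n$ in Lemma \ref{lemtruth} would need a new argument, since a blocked formula need not have a witness on the branch.

\end{document}
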